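# Age of Information in Tandem Queues Whose Nodes Fail Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays that carry status updates often share a power supply, a channel, or a controller, so their outages are dependent. Existing age of information (AoI) models fix one form of this dependence and do not ask which form is best. This paper compares failure patterns in a first-come-first-served tandem of $N$ infinite-buffer nodes with identical failure statistics, exponential up times, and finite mean repair times. An outage pauses service but loses no packets. Generation and service times are arbitrary but independent of the failures. We first show that, if repairs have a nonincreasing hazard rate, simultaneous failure of all nodes stochastically minimizes the AoI among all patterns in which no node helps to predict another. Neither of these two conditions can be dropped. We then show, for general repairs and stationary traffic, that the AoI under independent failures stochastically dominates the AoI under simultaneous failures plus $N-1$ independent residual repair times. Finally, for identical M/M/1 nodes with finite-variance repairs, we compare the minimum average AoI with that of a failure-free tandem of equal capacity. The excess is bounded in $N$ under simultaneous failures and at least linear in $N$ under independent ones.

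## I. Introduction

Remote monitoring and control rely on updates that cross several relays before they can be used. Their timeliness is measured by the age of information (AoI), the time $\Delta(t)$ elapsed at time $t$ since the newest delivered update was generated [1]. An outage at any relay makes the age grow. A designer can often choose whether relays share the resources whose loss causes outages, and thus whether they fail together or separately.

The average AoI (AAoI) was first computed for single queues [2]. For reliable tandems, [3] treated two infinite-buffer nodes, while [4] and [5] bounded the AAoI of longer lines. Server breakdowns were added to a single M/G/1 queue in [6] and to parallel servers in [7], where the servers fail independently and correlated outages are left for future work. The closest work is by Senthil Kumar, Dadlani, and Tabassum [8], who proposed two unreliable tandems. In the first, the whole network breaks down at once. In the second, nodes break down individually while serving. The two models also differ in their buffers and service times, so the effect of the failure mechanism is not isolated.

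Dependence has been studied in classical queueing as well. In [9], the authors compared equal and independent service times of a customer at successive stations, while [10] ordered the internal dependence of Markovian networks with breakdowns. For one interrupted server, the delay splits into that of an ordinary queue and an independent residual term [11], [12]. We know of no result that orders the age or the end-to-end delay of a tandem by the dependence among its outages. For a packet traveling alone the answer is easy, since under a shared outage process it always finds the next node working. Under load it is less clear, because a shared outage stalls every packet and turns new arrivals into a burst that congests the later nodes.

In this paper, we fix the failure statistics of each node and vary only their dependence. For lossless first-come-first-served (FCFS) tandems with identically distributed failures and exponential up times, we prove that: (i) failing together is optimal among non-anticipating patterns when repairs have a nonincreasing hazard rate; (ii) for general repairs, failing independently costs at least $N-1$ additional residual repair times; and (iii) for identical M/M/1 nodes with finite-variance repairs, the minimum AAoI under simultaneous failures exceeds that of a failure-free tandem of equal capacity by an amount bounded in $N$. Results (i) and (ii) hold for every $N$, load, and service distribution.

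## II. System Model and Assumptions

We consider $N$ FCFS nodes in series, each with an infinite buffer. Packets are indexed by an interval of integers. Packet $j$ is generated at time $t_j$ and needs $S_{j,i}>0$ units of service at node $i$. The times $t_j$ increase strictly and have no finite accumulation point. We call $(t_j,S_{j,i})$ the *traffic*. Its law is arbitrary, but it is independent of the failures.

Each node, whether busy or idle, follows a stationary alternating renewal process. Up periods are exponential with rate $\alpha>0$, and repairs are distributed as $R>0$, with $\mathbb E R<\infty$. A failed node keeps its packets, accepts new ones, and later resumes the interrupted service. A *failure pattern* is a joint law of these $N$ processes. In the *global* pattern (glo) they coincide, as in the first model of [8]. In the *independent* pattern (ind) they are independent.

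Let $a$ be the availability of a node. Let the *residual repair time* $\rho$ be the wait from a fixed instant until the node is up, so that $\rho=0$ with probability $a$. Then:

$$a=\frac1{1+\alpha\mathbb E R},\qquad r\triangleq\mathbb E\rho=\frac{a\alpha\,\mathbb E R^2}{2}.\tag{1}$$

A node that is initially up needs time $\tau(w)$ to do $w$ units of work, where $\tau(w)-w$ is a compound Poisson process with rate $\alpha$ and jumps distributed as $R$ [11]. We write $X\le_{\rm st}Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for all $x$.

Let $U_i(s,t)$ be the up time of node $i$ in $[s,t]$, and let $\Phi_i(s,w)=\min\{t:U_i(s,t)\ge w\}$. The departure times satisfy:

$$D_{j,i}=\Phi_i\big(\max\{D_{j,i-1},D_{j-1,i}\},S_{j,i}\big),\qquad D_{j,0}=t_j.\tag{2}$$

A *chain* is a sequence of tasks from some $(l,1)$ to $(j,N)$ in which each step raises one coordinate by one. Its finishing time is found by executing its tasks in turn from time $t_l$, ignoring all other tasks. Since $\Phi_i$ is nondecreasing in $s$, unfolding (2) gives the usual path representation (cf. [13]) of the delivery time:

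$$D_j\triangleq D_{j,N}=\sup\{\text{finishing times of chains ending at }(j,N)\}.\tag{3}$$

If there is no first packet, (3) defines $D_j$, possibly infinite, as the increasing limit over systems started further in the past.

Let $J(s)$ be the first packet generated at or after time $s$. Packets are delivered in order, so:

$$\Delta(t)\le x\iff D_{J(t-x)}\le t.\tag{4}$$

When the traffic and the failure pattern are time-stationary, setting $t=x$ in (4) shows that the stationary age $\Delta$ has the law of $D_{J(0)}$. The AAoI is then $\bar\Delta=\mathbb E\Delta$.

## III. AoI of Tandem Queues with Dependent Failures

Define the state $Z_i(t)$ to be $0$ if node $i$ is up, and $1+x$ if it has been under repair for time $x$. This is a right-continuous Markov process, whose semigroup we denote by $P_h$.

**Definition 1.** Let $\mathcal F_t$ be the joint history of the states of a set of nodes. Their failure pattern is *non-anticipating* if, for each node $i$ in the set, all $t$, all $h>0$, and all bounded measurable $f$:

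$$\mathbb E[f(Z_i(t+h))\mid\mathcal F_t]=P_hf(Z_i(t)).\tag{5}$$

In words, watching the other nodes does not help to predict node $i$. Examples include the global and independent patterns, and any division of the nodes into independent groups that each fail together.

Suppose that $R$ has a nonincreasing hazard rate $\beta(x)$, as exponential and hyper-exponential times do. Then $P_h$ is *monotone*, meaning that it preserves nondecreasing functions. This follows from a standard coupling (cf. [14]). Drive two copies by the same Poisson failure instants and the same unit-rate Poisson points $(t,y)$ in the upper half-plane. A copy with elapsed repair time $x$ is repaired at a point with $y\le\beta(x)$. Whenever the copy in the higher state is repaired, the other is up or is repaired too. A new failure enters the lowest repair state, so the order is preserved.

We need a dynamic form of Lorentz's rearrangement inequality [15]. Its idea, that common noise is the extremal adapted coupling of monotone chains, goes back to Rüschendorf [16]; see also [17].

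**Lemma 1.** *Let $Z=(Z(0),\dots,Z(n))$ be a Markov chain on a closed subset of $\mathbb R$ with monotone kernels $K_1,\dots,K_n$. Let $Y_1,\dots,Y_m$ be sequences in that set, adapted to one filtration $(\mathcal F_l)$, with a common initial value distributed as $Z(0)$. Suppose that, given $\mathcal F_{l-1}$, each $Y_k(l)$ stochastically dominates $K_l(Y_k(l-1),\cdot)$. Then, for measurable, coordinatewise nonincreasing functions $f_k$ with values in $[0,1]$:*

$$\mathbb E\prod_k f_k(Y_k)\le\mathbb E\prod_k f_k(Z).\tag{6}$$

*Proof.* Let $Q_l(y,\cdot)$ be the quantile function of $K_l(y,\cdot)$. It is nondecreasing in both arguments. Take independent uniform variables $\xi_1,\dots,\xi_n$, independent of $\mathcal F_n$. Let $Y_k^l$ agree with $Y_k$ up to time $l$ and continue by the maps $y\mapsto Q_{l'}(y,\xi_{l'})$ for $l'>l$. Then $Y_k^n=Y_k$, while all the $Y_k^0$ equal one copy of $Z$.

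Condition on $\mathcal F_{l-1}$ and $\xi_{l+1},\dots,\xi_n$, and put $Y_k^*=Q_l(Y_k(l-1),\xi_l)$. There are nonincreasing functions $h_k$ with $f_k(Y_k^l)=h_k(Y_k(l))$ and $f_k(Y_k^{l-1})=h_k(Y_k^*)$. For $c\in[0,1]^m$, we have:

$$\Pr[h_k(Y_k(l))>c_k\ \forall k]\le\min_k\Pr[h_k(Y_k^*)>c_k]=\Pr[h_k(Y_k^*)>c_k\ \forall k].$$

The equality holds because each event on the right confines $\xi_l$ to an initial interval of $(0,1)$. Integrating over $c$ gives $\mathbb E\prod_kf_k(Y_k^l)\le\mathbb E\prod_kf_k(Y_k^{l-1})$. Iterating over $l$ yields (6). ∎

We apply the lemma to the node states encountered along the chains in (3). A chain leaves a node only when that node is up, so changing nodes can never improve the state it encounters.

**Theorem 1.** *Let $R$ have a nonincreasing hazard rate. Suppose that the failures of nodes $p,\dots,q$ are non-anticipating and independent of the failures of the other nodes. Let $D_j'$ be the delivery times when $Z_p,\dots,Z_q$ are all replaced by $Z_p$. Then, given the traffic, for any deadlines $u_j\le\infty$:*

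$$\Pr[D_j\le u_j\ \forall j]\le\Pr[D_j'\le u_j\ \forall j].\tag{7}$$

*In particular, among non-anticipating patterns of the whole tandem, the global pattern stochastically minimizes $\Delta(t)$ for every $t$, the largest age in every time window, and each packet's sojourn time and peak age $D_j-t_{j-1}$.*

*Proof.* Condition on the traffic and on the other nodes. By (3), each event in (7) says that countably many chains meet their deadlines. By continuity of probability, it suffices to treat finitely many chains $k=1,\dots,m$ with finite deadlines.

Chain $k$ reaches node $p$ at a fixed time $s_k$ and has total work $W_k$ at nodes $p,\dots,q$. Since each $U_i$ is continuous, the chain meets its deadline exactly when it leaves node $q$ by some fixed time $e_k$. The numbers $s_k,W_k,e_k$ are the same in both systems.

Let $Y_k(t)$ equal $Z_p(t)$ until chain $k$ finishes its work at node $p$, then $Z_{p+1}(t)$ until it finishes there, and so on. From its arrival at node $q$ onward, let $Y_k(t)=Z_q(t)$. The chain meets its deadline if and only if:

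$$\int_{[s_k,e_k]}\mathbf 1\{Y_k(t)=0\}\,dt\ge W_k.\tag{8}$$

In the modified system, the condition is (8) with $Z_p$ in place of $Y_k$.

Fix $t<T$ and a bounded, continuous, nondecreasing function $\psi$. Put $v(s,z)=P_{T-s}\psi(z)$. This function is nondecreasing in $z$. It is also continuous, as one sees by conditioning on the end of the current repair, whose law is continuous. By (5), each $v(s,Z_i(s))$ is a bounded right-continuous martingale on $[t,T]$.

Let $\sigma$ be the time at which chain $k$ passes from node $i$ to node $i+1$, where $p\le i<q$. Node $i$ is up just before $\sigma$. The time $\sigma$ is predictable, because it is the first time that the chain's completed work, a continuous adapted process, reaches a fixed level. By (5), the failures of node $i$ have intensity $\alpha\mathbf 1\{Z_i=0\}$ relative to $(\mathcal F_s)$, so almost surely none occurs at $\sigma$. Hence $Z_i(\sigma)=0\le Z_{i+1}(\sigma)$.

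Now split $v(T,Y_k(T))-v(t,Y_k(t))$ at these passage times. It is a finite sum of martingale increments between stopping times, plus terms $v(\sigma,Z_{i+1}(\sigma))-v(\sigma,0)\ge0$. Optional stopping gives:

$$\mathbb E[\psi(Y_k(T))\mid\mathcal F_t]\ge P_{T-t}\psi(Y_k(t)).\tag{9}$$

All the $Y_k$ equal $Z_p$ at time $\min_ks_k$. Thus Lemma 1 applies on any finite grid starting at that time. Take $f_k$ to be $\chi_k$ applied to the Riemann sum of the integral in (8), where $\chi_k$ is continuous, nondecreasing, and $[0,1]$-valued. The integrands have finitely many jumps, so the sums converge as the mesh tends to zero. Letting $\chi_k$ then decrease to $\mathbf 1_{[W_k,\infty)}$ proves (7).

For the last assertion, take $p=1$ and $q=N$. By (4), an upper bound on any of the listed quantities is an event of the form in (7). ∎

If the line is divided into independent segments that each fail together, Theorem 1 shows that merging two adjacent segments never increases the age. Among such divisions, the global pattern is therefore best and the independent pattern is worst.

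The case $p=1$, $q=N$ also covers finite or absent buffers at nodes $2,\dots,N$, with blocking after service and instantaneous transfers unaffected by outages. A task then becomes ready when its packet has been generated and a fixed set of earlier tasks is complete, so (3) holds for the chains of this precedence relation. These chains may return to earlier nodes. They still start at node 1 and change nodes only at completions, which is all that the proof uses.

## IV. AoI of Tandem Queues with Independent Failures

We now allow any repair distribution and quantify the cost of independence. Throughout this section, we condition on the traffic. Let $G_{l,j}$ be the largest total work of a chain from $(l,1)$ to $(j,N)$.

Under the global pattern, (3) shows that $D_j\le u$ exactly when $U_1(t_l,u)\ge G_{l,j}$ for all $l\le j$. A stationary alternating renewal process is reversible. Hence the time needed to collect $w>0$ units of up time, going backward from $u$, is distributed as the process $\rho+\tau(w)$, with $\rho$ independent of $\tau$. It follows that:

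$$D_j^{\rm glo}\overset{d}{=}\rho+\sup_{l\le j}\big[t_l+\tau(G_{l,j})\big].\tag{10}$$

For the independent pattern, we extract one residual repair time from each node. The next lemma does this for all packets jointly, through a pathwise decomposition in the spirit of Doshi [12].

**Lemma 2.** *Let packets $1,\dots,n$ reach one unreliable node at fixed times $b_1\le\dots\le b_n$, with requirements $S_j$, and leave at times $d_j$. Let $A_j$ be their departure times from a failure-free FCFS node with independent service times $C_j\overset d=\tau(S_j)$. If $\rho$ is independent of $(C_j)$, then for all $u_1,\dots,u_n$:*

$$\Pr[d_j\le u_j\ \forall j]\le\Pr[A_j+\rho\le u_j\ \forall j].\tag{11}$$

*Proof.* The node is up at each departure, and its failure process starts afresh there. Thus $d_1\overset d=b_1+\rho+C_1$, and $(d_j)$ is a Markov chain with transitions:

$$d_j=d_{j-1}+\Psi_j\big((b_j-d_{j-1})^+\big)+C_j.\tag{12}$$

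Here $\Psi_j(x)$ is the first up time at or after $x$ in a fresh failure process that starts up at time zero.

We construct this chain in a second way. Take one stationary failure process independent of $(C_j)$, and let $\Psi(x)$ be its first up time at or after $x$. Put $\Sigma_j=C_1+\dots+C_j$ and $I_j=A_j-\Sigma_j$. Then $I_1=b_1$ and $I_j=\max\{I_{j-1},b_j-\Sigma_{j-1}\}$. Define $\tilde d_j=\Psi(I_j)+\Sigma_j$. Since $\Psi$ is nondecreasing and $\Psi\circ\Psi=\Psi$, we get:

$$\Psi(I_j)=\Psi\big(\max\{\Psi(I_{j-1}),b_j-\Sigma_{j-1}\}\big)=\Psi\big(\Psi(I_{j-1})+(b_j-\tilde d_{j-1})^+\big).$$

Given $C_1,\dots,C_{j-1}$, the time $\Psi(I_{j-1})$ is a stopping time at which the auxiliary process is up. Its future is therefore fresh, and it is independent of $C_j$. Hence $(\tilde d_j)$ obeys (12) and has the law of $(d_j)$.

Finally, $\tilde d_j=A_j+[\Psi(I_j)-I_j]$. Given all the $C_j$, each bracket has the law of $\rho$, by stationarity. The conditional probability that every $\tilde d_j\le u_j$ is thus at most:

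$$\min_j\Pr[\rho\le u_j-A_j\mid C_1,\dots,C_n]=\Pr[A_j+\rho\le u_j\ \forall j\mid C_1,\dots,C_n].$$

Taking expectations yields (11). ∎

**Theorem 2.** *Let $\rho_1,\rho_2,\dots$ be independent copies of $\rho$, independent of the system. For any repair distribution with finite mean, any given traffic, and every packet $j$:*

$$D_j^{\rm ind}\ge_{\rm st}D_j^{\rm glo}+\rho_1+\dots+\rho_{N-1}.\tag{13}$$

*Equality in law holds for a packet with no predecessors. For time-stationary traffic:*

$$\Delta^{\rm ind}\ge_{\rm st}\Delta^{\rm glo}+\rho_1+\dots+\rho_{N-1},\qquad \bar\Delta^{\rm ind}\ge\bar\Delta^{\rm glo}+(N-1)r.\tag{14}$$

*Proof.* By monotone convergence, we may assume that packet $j$ has finitely many predecessors.

Replace the nodes one at a time, from last to first. Node $i$ becomes a failure-free node with independent service times $C_{l,i}\overset d=\tau(S_{l,i})$, followed by a delay $\rho_i$ common to all packets. When replacing node $i$, condition on all the other nodes. Its arrival times are then fixed, and $D_j=\max_{l\le j}(D_{l,i}+c_l)$ for fixed numbers $c_l$. By Lemma 2, the replacement cannot decrease $\Pr[D_j\le u]$. After all $N$ replacements, we obtain:

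$$D_j^{\rm ind}\ge_{\rm st}\rho_1+\dots+\rho_N+\max_{l\le j}\Big[t_l+\sum_{v\in\pi_l}C_v\Big].\tag{15}$$

Here we have kept, for each $l$, only one chain $\pi_l$ from $(l,1)$ to $(j,N)$, chosen to have the maximal work $G_{l,j}$.

We next measure these chains by the work remaining to their common endpoint. For a task $v$, let $G(v)$ be the largest work of a partial chain from $v$ to $(j,N)$, including $v$. Take independent copies $\tau_v$ of $\tau$, and realize $C_v$ as the increment of $\tau_v$ over $(G(v)-S_v,G(v)]$. Since $\pi_l$ has maximal work, so does each of its final portions. Its intervals therefore partition $(0,G_{l,j}]$.

Let $Y_l(w)$ accumulate the increments assigned to $\pi_l$ up to level $w$. Beyond level $G_{l,j}$, let it use the increments of one further independent copy of $\tau$. Let $\mathcal F_w$ be generated by all the copies up to level $w$. Then $Y_l$ is adapted, and $Y_l(w')-Y_l(w)$ is independent of $\mathcal F_w$ and distributed as $\tau(w'-w)$ for $w'>w$.

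The kernels of $\tau$ are monotone. Apply Lemma 1 on the grid formed by zero and the levels $G_{l,j}$, with $f_l(y)=\mathbf 1\{y(G_{l,j})\le u-t_l\}$. This gives:

$$\max_{l\le j}\Big[t_l+\sum_{v\in\pi_l}C_v\Big]\ge_{\rm st}\max_{l\le j}\big[t_l+\tau(G_{l,j})\big].\tag{16}$$

Combining (10), (15), and (16) proves (13).

A packet with no predecessors finds each independent node in its stationary state. Its sojourn time is distributed as $\rho_1+\dots+\rho_N+\tau(\sum_iS_{j,i})$, which gives equality. Finally, (14) follows by taking $j=J(0)$ and averaging over the traffic. ∎

## V. AAoI of M/M/1 Tandem Queues with Global Failures

Let updates be Poisson with rate $\lambda$, let the service times be independent exponentials with rates $\mu_i$, independent of the arrivals, and assume $r<\infty$. The capacity of node $i$ is $\nu_i=a\mu_i$. To separate the effect of outages from the loss of capacity, we compare with the AAoI $\bar\Delta^0$ of a failure-free tandem with rates $\nu_i$.

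Put $g_k=G_{J(0)-k,J(0)}/a$ and $\Gamma_k=-t_{J(0)-k}$. Then $\Gamma_0=-X_0$ and $\Gamma_k=X_1+\dots+X_k$ for $k\ge1$, where the $X_k$ are independent exponentials with rate $\lambda$. The process $M(w)=\tau(aw)-w$ is a compensated compound Poisson process with jump rate $a\alpha$. From (10), we have:

$$\bar\Delta^{\rm glo}=r+\mathbb E\sup_{k\ge0}[g_k+M(g_k)-\Gamma_k],\qquad \bar\Delta^0=\mathbb E\sup_{k\ge0}[g_k-\Gamma_k].\tag{17}$$

We use two classical formulas [18]. The mean stationary sojourn time in an M/M/1 tandem with rates $\nu_i/c$ is:

$$\mathbb E\sup_{k\ge0}[c\,g_k-\Gamma_k^+]=\sum_i\frac{c}{\nu_i-c\lambda}\tag{18}$$

if $c\lambda<\min_i\nu_i$, and is infinite otherwise. For $\varepsilon>0$, the Pollaczek–Khinchine formula gives:

$$\mathbb EV_\varepsilon=\frac r\varepsilon,\qquad V_\varepsilon\triangleq\sup_{w\ge g_0}[M(w)-M(g_0)-\varepsilon(w-g_0)].\tag{19}$$

Substituting $M(g_k)\le M(g_0)+V_\varepsilon+\varepsilon(g_k-g_0)$ and $-\Gamma_k\le X_0-\Gamma_k^+$ into (17), we obtain, whenever $(1+\varepsilon)\lambda<\min_i\nu_i$:

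$$\bar\Delta^{\rm glo}\le\frac1\lambda+r+\frac r\varepsilon+\sum_i\Big[\frac{1+\varepsilon}{\nu_i-(1+\varepsilon)\lambda}-\frac{\varepsilon}{\nu_i}\Big].\tag{20}$$

The next theorem sharpens this bound at low rates. We write $\Delta_{\min}$ for the infimum of the AAoI over $\lambda$.

**Theorem 3.** *Under the assumptions of this section, $\bar\Delta^{\rm glo}\ge\bar\Delta^0+r$, and $\bar\Delta^{\rm glo}$ is finite exactly when $\lambda<\min_i\nu_i$. If $3\lambda<\min_i\nu_i$, then:*

$$\bar\Delta^{\rm glo}-\bar\Delta^0\le r\Big[7+2\lambda r+18\sum_i\frac{\lambda^2}{\nu_i(\nu_i-3\lambda)}\Big].\tag{21}$$

*If all $\nu_i$ equal a fixed $\nu$, then:*

$$\limsup_{N\to\infty}\big(\Delta^{\rm glo}_{\min}-\Delta^0_{\min}\big)\le79r,\qquad \Delta^{\rm ind}_{\min}-\Delta^0_{\min}\ge Nr\ \text{ for all }N.\tag{22}$$

*Proof.* Jensen's inequality over $M$ in (17) gives the lower bound. The finiteness criterion then follows from (18) and (20).

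For (21), we introduce the noise $M$ gradually. For $w\ge g_0$, define:

$$H(w)=\sup_{l\ge0}[g_l+M(\min\{g_l,w\})-\Gamma_l],\qquad F(w)=\mathbb E[H(w)\mid(g_l)].$$

Then $\mathbb EF(g_0)=\bar\Delta^0$. For $g_{k-1}\le w\le g_k$, write $H(w)=B+(c(w)-X_k)^+$, where:

$$B=\max_{l<k}[g_l+M(g_l)-\Gamma_l],\qquad c(w)=M(w)-B+\sup_{l\ge k}[g_l-\Gamma_l+X_k].$$

Neither $B$ nor $c(w)$ depends on $X_k$. Let $\varphi(x)=\mathbb E(x-X_k)^+$. This function vanishes for $x\le0$, and its derivative lies in $[0,1]$ and is $\lambda$-Lipschitz. Take $R$ independent of everything else, and put $\kappa(R)=\min\{R,\lambda R^2/2\}$. Conditionally on $(g_l)$, Dynkin's formula gives:

$$\begin{aligned}F'(w)&=a\alpha\,\mathbb E[\varphi(c(w)+R)-\varphi(c(w))-R\varphi'(c(w))]\\&\le a\alpha\,\mathbb E[\kappa(R)\mathbf 1\{c(w)+R>0\}]\\&\le2a\alpha\,\mathbb E[\kappa(R)\mathbf 1\{c(w)-X_k+R+1/\lambda>0\}],\end{aligned}\tag{23}$$

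where the last step uses $\Pr[X_k\le1/\lambda]>1/2$.

On the last event in (23), some $l\ge k$ satisfies $g_l+M(w)-\Gamma_l+R+1/\lambda>g_0+M(g_0)$. Also, $M(w)-M(g_0)\le V_1+g_l-g_0$. Hence $2(g_l-g_0)-\Gamma_l+V_1+R+1/\lambda>0$, and so:

$$w-g_0\le g_l-g_0<L+V_1+R+\frac1\lambda,\qquad L\triangleq\sup_{l\ge0}[3(g_l-g_0)-\Gamma_l^+].$$

This bound does not involve $k$. As $w\to\infty$, the lower limit of $H(w)\ge0$ is at least the first supremum in (17). Integrating (23) over $w\ge g_0$ and applying Fatou's lemma yields:

$$\bar\Delta^{\rm glo}-r-\bar\Delta^0\le2a\alpha\,\mathbb E\Big[\kappa(R)\Big(L+V_1+\frac1\lambda+R\Big)\Big]\le2\lambda r\Big(\mathbb EL+r+\frac1\lambda\Big)+4r.$$

By (18), $\mathbb EL=\sum_i9\lambda/[\nu_i(\nu_i-3\lambda)]$, which proves (21).

For equal rates, (17) and (18) give $N/(\nu-\lambda)\le\bar\Delta^0\le N/(\nu-\lambda)+1/\lambda$. At $\lambda=\nu/(\sqrt N+1)$, the upper bound equals $(\sqrt N+1)^2/\nu$. The lower bound then shows that only rates $\lambda\le2\nu/\sqrt N$ matter for $\Delta^0_{\min}$. For these rates, the bracket in (21) is at most $79+o(1)$. The second part of (22) follows from (14) and $\bar\Delta^{\rm glo}\ge\bar\Delta^0+r$. ∎

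In particular, when the two nodes serve concurrently, the stability condition $\lambda(1/\mu_1+1/\mu_2)<a$ stated in the arXiv version of [8] is sufficient but not necessary.

## VI. Examples and Discussions

In this section, we evaluate the bounds and show why Theorem 1 needs its hypotheses. For exponential repairs with rate $\gamma$, (1) gives $r=(1-a)/\gamma$. With $N=4$, $\alpha=0.5$, and $\gamma=1$, as in [8], independence adds at least one time unit to the AAoI. The effect is much larger for rare, long outages. Take $N=20$, $\mu_i=1$, $a=0.9$, and $\gamma=0.01$, so that $r=10$. With $\lambda=0.1$ and $\varepsilon=1$, (20) gives $\bar\Delta^{\rm glo}<65$. In contrast, (22) gives $\bar\Delta^{\rm ind}>222$ at every update rate.

*An anticipating pattern can beat the global one.* Take Poisson updates, exponential repairs, and constant service times $s$. Let node $i$ repeat the failure process of node 1 with delay $(i-1)s$. Consider node 1 alone, under the rule that an interrupted service restarts. For small $\lambda$, this queue has a finite AAoI $c_0$ (cf. [11]). Let $[b_j,b_j+s]$ be the successful service interval of packet $j$ in that queue. Node $i$ is up on this interval shifted by $(i-1)s$, so induction in (2) gives $D_{j,i}\le b_j+is$. The tandem therefore has AAoI at most $c_0+(N-1)s$. By (10), the global pattern has AAoI at least $Ns/a$, which is larger for large $N$.

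*The hazard rate condition cannot be dropped.* Let $N=2$, and let $R$ equal $1$ or $4$ with equal probability. Shocks arrive at rate $\alpha$, each carrying one repair time, and disable every node that is up. Starting from equal states, this produces the global pattern. Fix $0<\eta<1/2$ and make one change. If the nodes are up at time $-1$ and the next shock falls in $[0,\eta]$, give them independent repair times for that shock. The new pattern is non-anticipating.

Send one packet at time $-1$ with requirements $(1,2)$, and another at time $4+\eta$ with requirements $(1,1)$. Let $p(x,y)$ be the probability that $\Delta(6+\eta)\le2$, given that the special shock occurs with repair times $x$ and $y$ at nodes 1 and 2. Node 2 must do three units of work in $[0,6+\eta]$, so $p(x,4)=0$. The change thus helps exactly when $p(4,1)>p(1,1)$.

Couple these two cases through the same later shocks. Success in case $(1,1)$ implies success in case $(4,1)$ unless a shock falls in $[4,4+\eta]$. Now suppose that the only further shock before time 7 lies in $(3.5,4)$ and carries repair time 1. Case $(1,1)$ then fails, because node 1 is down at time $4+\eta$. Case $(4,1)$ succeeds, because node 1 is already down when that shock arrives. Hence:

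$$p(4,1)-p(1,1)\ge\frac\alpha4e^{-7\alpha}-\alpha\eta,$$

which is positive for small $\eta$. The global pattern therefore does not stochastically minimize $\Delta(6+\eta)$, although it still beats the independent pattern by (4) and (13).

## VII. Conclusion

This paper studied how dependence among outages affects the AoI of a lossless FCFS tandem with identical failure statistics and exponential up times. For repairs with a nonincreasing hazard rate, failing together is optimal among non-anticipating patterns. For general repairs, independence adds at least $N-1$ residual repair times. For identical M/M/1 nodes with finite-variance repairs, the minimum AAoI exceeds its failure-free counterpart of equal capacity by a bounded amount under global failures, and by at least $Nr$ under independent ones. Future work could determine whether each boundary between independent multi-node segments also costs a full residual repair time, and which pattern is best when nodes have unequal failure statistics or may discard packets.
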